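\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill$\blacksquare$\par}

\newcommand{\Bel}{\mathcal{B}}
\newcommand{\Lb}{\mathcal{L}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\rng}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Asymptotic Boundedness Condition for
Distributed Set-Membership Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Cong, Wang, Guay, and Dong gave a sufficient condition for the classical
Distributed Set-Membership Filter (DSMF) to have asymptotically bounded
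estimates. The setting is a linear time-invariant system, a fixed directed
graph, uniformly bounded noises, and exact set operations. The condition asks
that the unobservable part of each source component be marginally stable, and
that its unit-modulus modes be driven neither by the noise nor by the
observable part. This paper gives a short, self-contained proof of their
theorem. The linear functionals that a sensor estimates with bounded
uncertainty form a subspace. A dimension count shows that this subspace is
invariant under the dynamics and is passed on along every edge, and a scalar
recursion then shows that it is the whole space. The proof allows a singular
system matrix, and it needs a bounded initial prior only at the sensor under
consideration.
\end{abstract}

\begin{IEEEkeywords}
Distributed set-membership filter, asymptotic boundedness, invariant subspace,
collective detectability.
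\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

In a Distributed Set-Membership Filter (DSMF), each sensor keeps a set of
candidate states and refines it with its own measurements and the sets of its
neighbors. Such filters have been designed with zonotopes
\cite{Orihuela,Alanwar} and with ellipsoids \cite{Liu}. Whatever the
representation, the sets are useful over long horizons only if their diameters
stay bounded.

The earlier work closest to this question falls into two groups:
\begin{itemize}
\item \textbf{Centralized estimation:}
Cong, Wang, and Zhou \cite{Cong} analyzed the linear set-membership filter
through the observation-information tower, an intersection of measurement sets
propagated to the current time. Zhang, Ayoub, and Sundaram \cite{Zhang} studied
the related question of when bounded initial states, inputs, and outputs force
a bounded state.
\item \textbf{Distributed estimation:}
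Collective detectability is the standard hypothesis for distributed observers
\cite{Park} and distributed Kalman filters \cite{Battistelli}. Li, Cong, Wang,
Guay, and Dong \cite[Theorem~1]{Li} proved that the classical DSMF is
asymptotically bounded under a weaker condition, which admits certain
unobservable modes on the unit circle.
\end{itemize}

The proof in \cite{Li}, the only one known to us, uses three propositions and
four lemmas. It unrolls the filter over time and over multi-hop neighborhoods
to obtain a collective version of the tower. It bounds a projection of this
tower using inverse powers of the dynamics and a lemma from \cite{Cong}. It then
estimates a growing Minkowski sum in three parts, and finally treats the sensors
outside the source components by a separate argument.

We show that a single step of the filter contains all the information needed.
The contributions are as follows:
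\begin{itemize}
\item We consider the subspace of linear functionals whose uncertainty at a
given sensor is eventually bounded. A one-step inequality and a dimension count
show that it is invariant and grows along the edges of the graph
(Proposition~\ref{prop}). This replaces the tower, the accounting of delays, and
the distinction between source and non-source sensors.
\item We deduce the theorem of \cite{Li} from one scalar recursion
(Theorem~\ref{thm}). For a given sensor with a bounded initial prior, the proof
uses the condition of \cite{Li} at just one source component with a path to that
sensor. The system matrix may be singular, and the other priors may be
unbounded.
\end{itemize}

The boundedness condition itself is due to \cite{Li}. We also keep two
ingredients of that paper's proof: the observability decomposition, and the use
of left eigenvectors for the unit-modulus modes. Studying a set of possible
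states through linear functionals is classical \cite{Witsenhausen}, as is the
description of observability by invariant subspaces \cite{Wonham}. Our proof
relies only on undergraduate linear algebra, including the Jordan form.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:model} states
the problem. Section~\ref{sec:main} presents the results, and
Section~\ref{sec:example} works out an example. The two appendices contain the
proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$. The diameter of a set is
$D(\mathcal{S})=\sup_{s,s'\in\mathcal{S}}\|s-s'\|$, and suprema over the empty
set are taken to be $0$. Sums of sets are Minkowski sums, and $\col(\cdot)$
stacks matrices vertically. As in \cite{Li}, $\rng{\mathbf{w}}$ denotes the set
of possible values of an uncertain variable $\mathbf{w}$. Linear functionals are
written as complex row vectors $f\in\mathbb{C}^{1\times n}$, and ranks are taken
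over $\mathbb{C}$. A square matrix is \emph{marginally stable} if its
eigenvalues satisfy $|\lambda|\le1$ and those with $|\lambda|=1$ have only
Jordan blocks of size one.

\section{System Model and Problem Description}\label{sec:model}

A plant is observed by the sensors $i\in V=\{1,\dots,N\}$ according to
\begin{equation}\label{eq:sys}
\x_{k+1}=A\x_k+B\mathbf{w}_k,\qquad
\mathbf{y}_k^i=C_i\x_k+\mathbf{v}_k^i
\end{equation}
for $k\in\mathbb{N}_0$. Here $A\in\mathbb{R}^{n\times n}$ is arbitrary, and
$C_i=0$ for a sensor that measures nothing. Throughout, the noises are uniformly
bounded: there is a constant $c<\infty$ with
\begin{equation}\label{eq:noise}
D(\rng{\mathbf{w}_k})\le c,\qquad D(\rng{\mathbf{v}_k^i})\le c
\qquad\text{for all } k,i.
\end{equation}

Communication follows a fixed directed graph $G=(V,E)$, where $(j,i)\in E$ means
that $i$ receives from $j$. Put
$\mathcal{M}_i=\{i\}\cup\{j:(j,i)\in E\}$. We call $j$ \emph{upstream} of $i$ if
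$j=i$ or a directed path leads from $j$ to $i$. A \emph{source component} is a
strongly connected component that no edge enters from outside. The strongly
connected components form a finite acyclic graph, so every sensor has a source
component upstream of it.

The set estimate of sensor $i$ at time $k$ is called its \emph{belief} and is
written $\Bel_i(\x_k)$.

\begin{definition}[Asymptotic Boundedness \cite{Li}]
The belief of sensor $i$ is asymptotically bounded if
\begin{equation}\label{eq:goal}
\limsup_{k\to\infty}D(\Bel_i(\x_k))<\infty.
\end{equation}
\end{definition}

Our aim is to prove \eqref{eq:goal} under the condition of \cite{Li}.

\section{Asymptotic Boundedness Condition for Distributed Set-Membership
Filtering}\label{sec:main}

We recall the filter in Section~\ref{sec:filter}, introduce the subspace of
bounded functionals in Section~\ref{sec:subspace}, and state the theorem in
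Section~\ref{sec:theorem}.

\subsection{Classical Distributed Set-Membership Filtering}\label{sec:filter}

Fix any realization $y_k^i$ of the measurements. In the classical DSMF
\cite[Algorithm~1]{Li}, sensor $i$ starts from an initial prior
$\Bel_i^-(\x_0)\subseteq\mathbb{R}^n$ and repeats an update, a fusion, and a
prediction:
\begin{subequations}\label{eq:filter}
\begin{align}
\Bel_i^+(\x_k)&=\{x\in\Bel_i^-(\x_k):\,y_k^i-C_ix\in\rng{\mathbf{v}_k^i}\},
\label{eq:update}\\
\Bel_i(\x_k)&=\bigcap_{j\in\mathcal{M}_i}\Bel_j^+(\x_k),\label{eq:fusion}\\
\Bel_i^-(\x_{k+1})&=A\Bel_i(\x_k)+B\rng{\mathbf{w}_k}.\label{eq:predict}
\end{align}
\end{subequations}
In particular,
\begin{equation}\label{eq:incl}
\Bel_i(\x_{k+1})\subseteq A\Bel_j(\x_k)+B\rng{\mathbf{w}_k},
\qquad j\in\mathcal{M}_i.
\end{equation}

\subsection{The Subspace of Bounded Functionals}\label{sec:subspace}

\begin{definition}[Bounded Functionals]
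The width of the belief of sensor $i$ along $f\in\mathbb{C}^{1\times n}$ is
\[
d_k^i(f)=\sup_{x,x'\in\Bel_i(\x_k)}|f(x-x')|\in[0,\infty].
\]
The set of bounded functionals of sensor $i$ is
\[
\Lb_i=\Big\{f\in\mathbb{C}^{1\times n}:\limsup_{k\to\infty}d_k^i(f)<\infty\Big\}.
\]
\end{definition}

Widths satisfy $d_k^i(\alpha f+g)\le|\alpha|d_k^i(f)+d_k^i(g)$, with
$0\cdot\infty=0$, so $\Lb_i$ is a linear subspace. Applying $f$ to the difference
of two points in \eqref{eq:incl} and using \eqref{eq:noise} gives
\begin{equation}\label{eq:step}
d_{k+1}^i(f)\le d_k^j(fA)+c\|fB\|,\qquad j\in\mathcal{M}_i.
\end{equation}

\begin{proposition}[Invariance and Propagation]\label{prop}
For arbitrary initial priors, every $i\in V$, and every $j$ upstream of $i$:
\begin{itemize}
\item[(a)] $f\in\Lb_i$ if and only if $fA\in\Lb_i$;
\item[(b)] $\Lb_j\subseteq\Lb_i$;
\item[(c)] $\Lb_i$ contains the rows of $C_jA^r$ for all $r\in\mathbb{N}_0$.
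\end{itemize}
\end{proposition}
\begin{Proof}
See Appendix~\ref{apx:prop}.
\end{Proof}

The main point is (a). Inequality \eqref{eq:step} gives only its ``if'' part,
and the converse comes from finite dimension. Once (a) is known, the one-step
delay on an edge has no effect on which functionals are bounded.

\subsection{Asymptotic Boundedness of the Classical DSMF}\label{sec:theorem}

For a source component $G^{\mathrm{s}}$, let $C$ be the matrix obtained by
stacking the $C_j$ of its sensors. Take any observability decomposition of
$(A,C)$, that is, a nonsingular $P=\col(P_o,P_{\bar o})$ with
\begin{equation}\label{eq:decomp}
\begin{gathered}
PA=\begin{bmatrix}\tilde A_o&0\\ \tilde A_{21}&\tilde A_{\bar o}\end{bmatrix}P,
\qquad
PB=\begin{bmatrix}\tilde B_o\\ \tilde B_{\bar o}\end{bmatrix},\\
C=\tilde C_oP_o,
\end{gathered}
\end{equation}
where $(\tilde A_o,\tilde C_o)$ is observable. Either diagonal block may be
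empty.

\begin{theorem}[Asymptotic Boundedness of the DSMF]\label{thm}
Consider the filter \eqref{eq:filter} under \eqref{eq:noise}, and let $i\in V$
satisfy $D(\Bel_i^-(\x_0))<\infty$. Suppose that some source component upstream
of $i$ has a decomposition \eqref{eq:decomp} such that:
\begin{itemize}
\item[(i)] $\tilde A_{\bar o}$ is marginally stable;
\item[(ii)] each eigenvalue $\lambda$ of $\tilde A_{\bar o}$ with $|\lambda|=1$
satisfies
\[
\rank\begin{bmatrix}\tilde A_{\bar o}-\lambda I&\tilde B_{\bar o}&\tilde A_{21}
\end{bmatrix}=\rank(\tilde A_{\bar o}-\lambda I).
\]
\end{itemize}
Then \eqref{eq:goal} holds for sensor $i$.
\end{theorem}
\begin{Proof}
See Appendix~\ref{apx:thm}.
\end{Proof}

The theorem of \cite{Li} follows at once.

\begin{corollary}[{\cite[Theorem~1 and Corollary~1]{Li}}]
If (i) and (ii) hold for every source component, then \eqref{eq:goal} holds for
every sensor with a bounded initial prior. This is the case when $(A,C)$ is
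detectable for every source component.
\end{corollary}
\begin{Proof}
Every sensor has a source component upstream of it, so Theorem~\ref{thm}
applies. Under detectability all eigenvalues of $\tilde A_{\bar o}$ satisfy
$|\lambda|<1$, so (i) holds and (ii) is vacuous.
\end{Proof}

\begin{remark}
The model in \cite{Li} takes $A$ to be nonsingular. Moreover, the proof there
reaches a non-source sensor through the bounded belief of a source sensor, and
so uses the prior of that source sensor. Theorem~\ref{thm} needs neither
assumption.
\end{remark}

\section{Numerical Example}\label{sec:example}

The following example has a singular $A$ and an unbounded belief at the source,
and it can be checked by hand. Take the chain $1\to2\to3$ with
\[
A=\begin{bmatrix}2&0&0\\1&0&0\\0&0&1\end{bmatrix},\quad
B=\begin{bmatrix}1\\1\\0\end{bmatrix},\quad
C_1=\begin{bmatrix}1&0&0\end{bmatrix},
\]
and $C_2=C_3=0$. All noise ranges are $[0,1]$, so $c=1$. Sensors $1$ and $2$
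start from $\mathbb{R}^3$, and sensor $3$ starts from $[0,1]^3$.

The only source component is $\{1\}$. With $P=I$ we have
$\tilde A_{\bar o}=\diag(0,1)$ and $\tilde A_{21}=\tilde B_{\bar o}=\col(1,0)$,
so (i) and (ii) hold. The beliefs of sensors $1$ and $2$ are invariant under
translation along the third axis, and hence are unbounded whenever they are
nonempty. Theorem~\ref{thm} nevertheless applies to sensor $3$.

To see the bound directly, let $e_1,e_2,e_3$ be the coordinate row vectors.
Since $\Bel_2(\x_k)\subseteq\Bel_1^+(\x_k)$, we have $d_k^2(e_1)\le1$. Then
\eqref{eq:step} gives
\begin{align*}
d_{k+1}^3(e_1)&\le 2d_k^2(e_1)+1\le3,\\
d_{k+1}^3(e_2)&\le d_k^2(e_1)+1\le2,\\
d_{k+1}^3(e_3)&\le d_k^3(e_3)\le\dots\le d_0^3(e_3)\le1.
\end{align*}
Thus $D(\Bel_3(\x_k))\le\sqrt{14}$ for all $k$.

\section{Conclusion}

The boundedness theorem of \cite{Li} has been derived from the one-step
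inequality \eqref{eq:step}. A dimension count handles the network and the
observable part of the state together, and a scalar recursion handles the
unobservable part. The same argument covers singular system matrices and
unbounded priors at the other sensors.

\appendices

\section{Proof of Proposition~\ref{prop}}\label{apx:prop}

For $j\in V$, let $\mathcal{K}_j=\{f:fA\in\Lb_j\}$. By \eqref{eq:step},
\begin{equation}\label{eq:KL}
\mathcal{K}_j\subseteq\Lb_i,\qquad j\in\mathcal{M}_i.
\end{equation}

(a) Since $i\in\mathcal{M}_i$, we have $\mathcal{K}_i\subseteq\Lb_i$. On the
other hand, $\mathcal{K}_i$ is the kernel of the linear map $f\mapsto fA+\Lb_i$
from $\mathbb{C}^{1\times n}$ to the quotient $\mathbb{C}^{1\times n}/\Lb_i$,
which has dimension $n-\dim\Lb_i$. Hence $\dim\mathcal{K}_i\ge\dim\Lb_i$, and so
$\mathcal{K}_i=\Lb_i$.

(b) For an edge $(j,i)$, part (a) and \eqref{eq:KL} give
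$\Lb_j=\mathcal{K}_j\subseteq\Lb_i$. Chain these inclusions along a path.

(c) If $x,x'\in\Bel_j(\x_k)\subseteq\Bel_j^+(\x_k)$, then $\|C_j(x-x')\|\le c$ by
\eqref{eq:update} and \eqref{eq:noise}. So the rows of $C_j$ lie in $\Lb_j$. By
(a) so do the rows of $C_jA^r$, and by (b) they lie in $\Lb_i$.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm}}\label{apx:thm}

Write $d_k=d_k^i$. The set $\Bel_i(\x_0)\subseteq\Bel_i^-(\x_0)$ is bounded, so
by \eqref{eq:incl} with $j=i$ each $\Bel_i(\x_k)$ is bounded. Thus every $d_k(f)$
is finite, and $f\in\Lb_i$ is equivalent to $\sup_kd_k(f)<\infty$. We show that
$\Lb_i=\mathbb{C}^{1\times n}$. This suffices, because $D(\Bel_i(\x_k))$ is at
most the sum of the widths along the $n$ coordinate rows.

\emph{Step 1 (observable part):}
By Proposition~\ref{prop}(c) and \eqref{eq:decomp}, $\Lb_i$ contains the rows of
$CA^r=\tilde C_o\tilde A_o^rP_o$ for all $r$. By observability, the rows of the
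matrices $\tilde C_o\tilde A_o^r$ span their whole space. Hence $\Lb_i$ contains
the rows of $P_o$.

\emph{Step 2 (unobservable part):}
Choose a Jordan basis $q_1,q_2,\dots$ of row vectors for the map
$q\mapsto q\tilde A_{\bar o}$, so that
\[
q_m\tilde A_{\bar o}=\lambda_mq_m+q_m',\qquad q_1'=0,\quad q_m'\in\{0,q_{m-1}\}.
\]
By (i), $|\lambda_m|\le1$, and $q_m'=0$ whenever $|\lambda_m|=1$. Put
\[
f_m=q_mP_{\bar o},\qquad g_m=q_m'P_{\bar o}+q_m\tilde A_{21}P_o.
\]
By \eqref{eq:decomp}, $f_mA=\lambda_mf_m+g_m$ and $f_mB=q_m\tilde B_{\bar o}$.
So \eqref{eq:step} with $j=i$ gives
\begin{equation}\label{eq:scalar}
d_{k+1}(f_m)\le|\lambda_m|\,d_k(f_m)+d_k(g_m)+c\|q_m\tilde B_{\bar o}\|.
\end{equation}
We prove $f_m\in\Lb_i$ by induction on $m$.
\begin{itemize}
\item Suppose $|\lambda_m|<1$. Step~1 and the induction hypothesis give
$g_m\in\Lb_i$, so the sum of the last two terms in \eqref{eq:scalar} is at most
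a constant $b$ independent of $k$. Hence
$d_k(f_m)\le d_0(f_m)+b/(1-|\lambda_m|)$ for all $k$.
\item Suppose $|\lambda_m|=1$. By (ii), the columns of $\tilde B_{\bar o}$ and
$\tilde A_{21}$ lie in the column space of $\tilde A_{\bar o}-\lambda_mI$, which
$q_m$ annihilates because $q_m'=0$. So $q_m\tilde B_{\bar o}=0$ and $g_m=0$, and
\eqref{eq:scalar} gives $d_k(f_m)\le d_0(f_m)$ for all $k$.
\end{itemize}
The $f_m$ span the row space of $P_{\bar o}$. Therefore $\Lb_i$ contains every
row of the nonsingular matrix $P$, and $\Lb_i=\mathbb{C}^{1\times n}$.
\hfill$\blacksquare$

\end{document}
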